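# Profile Maximum Likelihood Is Rate-Optimal for Every Bounded f-Divergence Below Quadratic Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile maximum likelihood (PML) fits several discrete distributions by maximizing the probability of their joint fingerprint. Consider two distributions on a known large alphabet of $K$ symbols, with $n\le K^{2-c}$ samples from each. We show that the PML plug-in attains the minimax mean absolute error for every bounded $f$-divergence, up to a factor depending only on $c$. The exponent $2$ cannot be increased. For $D$ distributions the result holds for every additive functional with a continuous, degree-one homogeneous summand, provided that $n_d\ge K/\log K$ and $n_1\cdots n_D\le K^{D+2-c}$. A convex relaxation of the PML has the same guarantee. The approximate PML of Pavlichin, Jiao and Weissman does not, even for the $L_1$ distance.

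## I. Introduction

One attraction of maximum likelihood is that a model is fitted once, and every functional is then read off the fit. On a large alphabet the fit is the empirical distribution, and the resulting estimates are badly biased. Optimal estimators of divergences have therefore mostly been designed one divergence at a time [9]–[12].

Profile maximum likelihood [2] may restore the plug-in principle. Suppose that we draw $n_d$ independent samples from each of the distributions $p^{(1)},\dots,p^{(D)}$ on $K$ symbols, and let $X_{x,d}$ count symbol $x$ in sample $d$. The $D$-dimensional PML is any maximizer

$$\mathbf p^*\in\arg\max_{\mathbf p}\ \sum_{\sigma\in S_K}\prod_{x=1}^K\prod_{d=1}^D\big(p^{(d)}_x\big)^{X_{\sigma(x),d}}.\tag{1}$$

Pavlichin, Jiao and Weissman [1] announced that the two-dimensional PML has optimal sample complexity for the $L_1$, squared Hellinger, Kullback–Leibler (KL) and $\chi^2$ divergences, and deferred the proof. They also proposed an approximation, the APML, and evaluated a greedy version of it numerically. We ask for which divergences and sample sizes one fit can be optimal. Our results are as follows.

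1. If $K$ is large, $n_d\ge K/\log K$ and $\prod_dn_d\le K^{D+2-c}$, the PML plug-in is minimax rate-optimal for every functional $\sum_xf(p^{(1)}_x,\dots,p_x^{(D)})$ with $f$ continuous and homogeneous of degree one (Theorem 1). The constant does not depend on $f$. The same holds for the Poisson mixture relaxation of (1).

2. The theorem covers the $L_1$ and squared Hellinger distances directly. It covers KL and $\chi^2$ under a likelihood ratio bound, after the summand is truncated (Corollary 1).

3. The exponent $D+2$ is sharp for every $D\ge2$. In addition, the PML is suboptimal for the $L_1$ distance itself when $n_1=n_2=\lfloor K^a\rfloor$ with $a>3$ (Theorem 2). The statement announced in [1] therefore needs a restriction on the accuracy.

4. When $K\to\infty$ and $n/K\to\infty$, the worst-case $L_1$ error of the APML is at least of order $\sqrt{K/n}$, the error of the empirical plug-in (Theorem 3).

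Section II reviews earlier work, and Section III states the main theorem. Section IV derives it from four lemmas. Section V treats particular divergences, and Section VI gives the negative results. The appendices contain the remaining proofs.

## II. Profile maximum likelihood and the union bound

The argument indicated in [1] uses a theorem of Acharya, Das, Orlitsky and Suresh [3]. Suppose that an estimator based on the fingerprint has error at most $\epsilon$, except with probability $\delta$, uniformly over the model. Then the PML plug-in has error at most $2\epsilon$, except with probability $\delta$ times the number of fingerprints. Acharya [4] carried this out for the KL divergence in a restricted range of parameters. Charikar, Shiragur and Sidford [5] gave an efficient version.

Two samples of size $n$ have $\exp(\Theta(n^{2/3}))$ fingerprints. With $\delta\approx e^{-n\epsilon^2}$, the argument needs $\epsilon\gg n^{-1/6}$. At the optimal sample size, this compares with our result as follows.

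| Divergence | Range of that union bound | Range here |
|---|---|---|
| $L_1$, squared Hellinger | $\epsilon\ge K^{-1/4+c}$ | $\epsilon\ge K^{-1/2+c}$ |
| KL, $\chi^2$ (fixed ratio bound) | $\epsilon\ge K^{-1/5+c}$ | $\epsilon\ge K^{-1+c}$ |

For one distribution, Hao and Orlitsky [6] proved optimality for a broad class of Lipschitz additive functionals. Han and Shiragur [7] extended the range of the union bound to $\epsilon\gg n^{-1/3}$. Han [8] showed that the PML cannot be optimal for all Lipschitz functionals beyond that range.

We use several known ideas. Gluing local approximations by sample splitting appears in [7]. Lower bounds from pairs of priors, and their duality with approximation, are developed in [9], [13]–[15]. The averaging property of the PML is the fixed point equation of the EM iteration (see [1]). The bound on the marginals of a conditioned product measure is due to Csiszár [16].

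The main difference from [3]–[7] is that we use averaging to cancel the linear part of the error before counting fingerprints. The count is then paid for only on a second-order term.

## III. Homogeneous functionals of several distributions

Fix $D\ge2$. The model consists of all $D$-tuples $\mathbf p$ of distributions on $\{1,\dots,K\}$. Zero probabilities are allowed, and (1) is maximized over this model.

Let $\mathcal H$ be the set of continuous $f:[0,\infty)^D\to\mathbb R$ with $f(sv)=sf(v)$ for $s\ge0$. For $f\in\mathcal H$, put

$$F(\mathbf p)=\sum_xf\big(p_x^{(1)},\dots,p_x^{(D)}\big),\qquad R^*(f)=\inf_{\hat F}\sup_{\mathbf p}\mathbb E\,|\hat F-F(\mathbf p)|.$$

The *risk* of an estimator is the inner supremum. Every bounded Csiszár $f$-divergence has this form with $D=2$. We do not assume convexity.

For $\mu\in[0,\infty)^D$, let $\mathrm P_\mu$ be the product Poisson law with mean $\mu$. The *mixture relaxation* of (1) is the nonparametric maximum likelihood problem [17], [18]

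$$\hat M\in\arg\max_M\ \sum_x\log\int\mathrm P_\mu(X_x)\,dM(\mu),$$

where $M$ ranges over positive measures of mass $K$. Its objective is concave. Its estimate of $F$ is $\int f(\mu_1/n_1,\dots,\mu_D/n_D)\,d\hat M(\mu)$.

**Theorem 1.** *For each $D\ge2$ and $c\in(0,1]$ there are $C$ and $K_0$ with the following property. Suppose that $K\ge K_0$ and*

$$\min_dn_d\ge K/\log K,\qquad\prod_dn_d\le K^{D+2-c}.\tag{2}$$

*Then for every $f\in\mathcal H$ and every choice of maximizer in (1),*

$$\sup_{\mathbf p}\mathbb E\,|F(\mathbf p^*)-F(\mathbf p)|\le C\,R^*(f).$$

*The estimate given by the mixture relaxation satisfies the same bound.*

We compare both sides with an explicit quantity. Put $\ell=\log K$ and $t_d=\sqrt{K/(n_d\ell)}$. Squares and square roots of vectors are taken coordinatewise. Define

$$\omega(f)=\sup_{|u|\le1}\ \inf_{\deg P\le2}\ \sup\Big\{|f(v^2)-P(v)|:\ \sum_d(v_d-u_d)^2/t_d^2\le1\Big\},$$

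$$\Lambda(f)=\sup\Big\{|F(\mathbf p)-F(\mathbf q)|:\ \sum_dn_d\big\|\sqrt{p^{(d)}}-\sqrt{q^{(d)}}\big\|_2^2\le1\Big\}.$$

Here $u,v\in\mathbb R^D$ and $P$ is a polynomial.

**Proposition 1.** *Fix $B\ge1$. If $K$ is large and $K/\ell\le n_d\le K^B$ for all $d$, then $R^*(f)\asymp\omega(f)+\Lambda(f)$ for every $f\in\mathcal H$, with constants depending only on $D$ and $B$.*

Condition (2) implies these hypotheses with $B=4$.

Throughout, $K$ is large. In Section IV and Appendices A–E, implied constants never depend on $f$, $\mathbf p$, $K$ or the $n_d$. A quantity is *negligible* if it is $O(K^{-N})$ for every $N$.

## IV. The PML as a bias correction

### A. Overview

We replace $f$ by a smooth surrogate and consider the bias of its empirical plug-in. An oracle that subtracts the true bias has risk $O(\omega+\Lambda)$. We show that the PML plug-in nearly equals the empirical plug-in minus the bias *computed at the PML*. We then show that this bias is close to the true one.

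### B. A smooth surrogate and its bias

Assume the hypotheses of Proposition 1. Put

$$\lambda_x=(n_dp_x^{(d)})_d,\qquad\varphi(\theta)=f\big((\theta_d^2/n_d)_d\big),\qquad\|\theta\|_*^2=K\sum_d\theta_d^2/n_d,\qquad Z=\omega\ell/K.$$

Then $F(\mathbf p)=\sum_x\varphi(\sqrt{\lambda_x})$. Subtracting a linear function from $f$ changes $F$ by a constant and leaves $\omega$ and $\Lambda$ unchanged.

**Lemma 1.** *After subtracting a linear function from $f$, we have $|\varphi(\theta)|\le2Z|\theta|^2$. There is then a smooth $g:\mathbb R^D\to\mathbb R$, even in each coordinate, with*

$$|g(\theta)-\varphi(\theta)|\lesssim\frac Z\ell\big(1+\|\theta\|_*^2\big),\qquad|\nabla^2g|\lesssim Z\ell,\qquad|\nabla^3g|\lesssim Z\sqrt\ell.$$

We keep this normalization, so $|F|\le2Z\sum_dn_d$. Let $G(\mu)=g(\sqrt\mu)$. If $M$ is a positive measure of mass $K$ with $\int\mu_d\,dM=n_d$ for all $d$, then

$$\int|G(\mu)-\varphi(\sqrt\mu)|\,dM(\mu)\lesssim\omega.\tag{3}$$

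With $\theta=\sqrt\mu$, define $\beta_d(\mu)=\partial_dg(\theta)/(2\theta_d)$, extended by continuity to $\theta_d=0$. Evenness gives $|\beta|\lesssim Z\ell$. Define the remainder and the bias by

$$r_\mu(y)=G(y)-G(\mu)-\beta(\mu)\cdot(y-\mu),\qquad b(\mu)=\mathrm P_\mu r_\mu=\mathrm P_\mu G-G(\mu).$$

We write $\nu h$ for $\int h\,d\nu$. The function $v\mapsto r_\mu(v^2)$ and its gradient vanish at $\sqrt\mu$, so

$$|r_\mu(v^2)|\lesssim Z\ell\,|v-\sqrt\mu|^2,\qquad|\nabla_v\,r_\mu(v^2)|\lesssim Z\ell\,|v-\sqrt\mu|.\tag{4}$$

**Lemma 2.** *For each fixed $\eta>0$ there is $\psi:\mathbb N^D\to\mathbb R$ with $|\psi|\le ZK^\eta$ and $\sup_\mu|\mathrm P_\mu\psi-b(\mu)|\lesssim_\eta Z/\ell$.*

**Lemma 3.** *The oracle estimate $U=\sum_x\big(G(X_x)-b(\lambda_x)\big)$ satisfies $\mathbb E|U-F(\mathbf p)|\lesssim\omega+\Lambda$. So does the estimator $\sum_x\big(G(X_x)-\psi(X_x)\big)$, where $\psi$ is given by Lemma 2 with $\eta=1/8$.*

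The second statement is the upper bound in Proposition 1.

### C. Properties of the PML distribution

Assume (2), and put $\gamma=c/(3D+2)$ and $\kappa=K^{-\gamma}$. Partition $\mathbb N^D$ into *cells* according to the value of $(\lfloor\sqrt{y_d}/\kappa\rfloor)_d$. Let $[\nu]$ be the vector of masses that a measure $\nu$ gives to the cells. Let $m=[\sum_x\delta_{X_x}]$ be the observed cell histogram.

For the PML, put $\hat\lambda_x=(n_dp_x^{*(d)})_d$ and $\hat M=\sum_x\delta_{\hat\lambda_x}$.

**Lemma 4.** *For the PML, and for the mixture relaxation, there are probability measures $\nu_\mu$ such that*

$$\int\nu_\mu\,d\hat M(\mu)=\sum_x\delta_{X_x},\tag{5}$$

$$\sum_y\nu_\mu(y)e^{z\cdot y}\le\exp\sum_d\mu_d(e^{z_d}-1)\qquad\text{for all }z\in\mathbb R^D\text{ and }\hat M\text{-a.e. }\mu.\tag{6}$$

*Except with negligible probability,*

$$\int\big\|[\nu_\mu]-[\mathrm P_\mu]\big\|_1d\hat M(\mu)+\Big\|m-\sum_x[\mathrm P_{\lambda_x}]\Big\|_1\le K^{1-\gamma/3}.\tag{7}$$

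Equality holds in (6) at $z=0$, so $\nu_\mu$ has mean exactly $\mu$. This is the averaging property. By (5), it gives $\int\mu_d\,d\hat M=n_d$.

Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give, under both $\nu_\mu$ and $\mathrm P_\mu$,

$$\mathbb P\big(|\sqrt{Y_d}-\sqrt{\mu_d}|\ge u\big)\le2e^{-u^2}.\tag{8}$$

Call $y$ *near* $\mu$ if $\|\sqrt y-\sqrt\mu\|_\infty\le\ell$. Call a cell near $\mu$ if it contains such a point. If the cell $J$ is near $\mu$, then

$$\mathrm P_\mu(y)=e^{O(\kappa\ell)}\,\mathrm P_\mu(J)/|J|\qquad\text{for all }y\in J.\tag{9}$$

Indeed, a side of $J$ containing more than one integer has $\sqrt{y_d}\gtrsim1/\kappa\gg\ell$. It contains $O(\kappa\sqrt{y_d})$ integers, and consecutive Poisson probabilities along it have log ratio $\log(\mu_d/(y_d+1))=O(\ell/\sqrt{y_d})$.

### D. Proof of Theorem 1

Both estimates are at most $ZK^{O(1)}$ in absolute value, so we may work on the event (7). By (5) and the averaging property,

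$$\sum_xG(X_x)=\int G\,d\hat M+\int\nu_\mu r_\mu\,d\hat M(\mu).\tag{10}$$

On a cell near $\mu$, (4) shows that $r_\mu$ is $O(Z\ell^3)$ and oscillates by $O(Z\kappa\ell^2)$. By (4) and (8), the other cells contribute a negligible multiple of $Z$ to both $\nu_\mu r_\mu$ and $\mathrm P_\mu r_\mu$. Hence (7) gives

$$\int|\nu_\mu r_\mu-b(\mu)|\,d\hat M(\mu)\lesssim Z\ell^3K^{1-\gamma/3}\lesssim\omega.\tag{11}$$

By (8) and (9), spreading the mass of $\mathrm P_\mu$ uniformly within each cell changes it by $O(\kappa\ell)$ in $L_1$. Together with (5) and (7), this gives

$$\Big\|\int\mathrm P_\mu\,d\hat M(\mu)-\sum_x\mathrm P_{\lambda_x}\Big\|_1\lesssim K^{1-\gamma/3}.$$

Lemma 2 with $\eta=\gamma/6$ now yields

$$\Big|\int b\,d\hat M-\sum_xb(\lambda_x)\Big|\lesssim ZK/\ell+ZK^{1-\gamma/6}\lesssim\omega.\tag{12}$$

Equations (10)–(12) show that $\int G\,d\hat M=U+O(\omega)$. By (3), the plug-in estimate is also $U+O(\omega)$. Lemma 3 and Proposition 1 finish the proof. ∎

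**Remark 1.** For equal sample sizes $n$, the condition $n\ge K/\ell$ can be dropped. At $n_0=\lceil K/\ell\rceil$, Lemma 1 and Proposition 1 bound $|F|$ by a constant times the minimax risk. The same bound holds for both plug-in estimates at any sample size. The minimax risk at $n<n_0$ is no smaller than at $n_0$.

## V. Estimating particular divergences

Let $D=2$, and let $\Delta_\rho=\{(p,q):p_x\le\rho q_x\text{ for all }x\}$ for $\rho>1$. The KL and $\chi^2$ divergences are unbounded, so we continue their summands linearly outside this cone. Put

$$f_1(v,w)=\begin{cases}v\log(v/w)&v\le w,\\ v-w&v>w,\end{cases}\qquad f_2(v,w)=\begin{cases}v^2/w&v\le w,\\ 2v-w&v>w.\end{cases}$$

The summands $p\log\rho+f_1(p,\rho q)$ and $\rho f_2(p,\rho q)-p$ belong to $\mathcal H$. On $\Delta_\rho$ they give the KL and $\chi^2$ divergences.

We plug the unconstrained PML (1) into these summands, so one fit serves every divergence and every $\rho$. This differs from [1], where the fit for KL is constrained to $\Delta_\rho$. We do not analyze the constrained fit.

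**Corollary 1.** *Under the hypotheses of Theorem 1 with $D=2$:*

1. *If $n_1=n_2=n$, the PML has risk of order $\sqrt{K/(n\log K)}$ for the $L_1$ and squared Hellinger distances. It has risk of order $K/(n\log K)+n^{-1/2}$ for the Jensen–Shannon divergence.*

2. *For every $\rho>1$, its risk for the KL divergence on $\Delta_\rho$ is at most a constant, depending only on $c$, times*
$$\frac K{n_1\log K}+\frac{\rho K}{n_2\log K}+\frac{\log(e\rho)}{\sqrt{n_1}}+\sqrt{\frac\rho{n_2}}.$$

3. *If $\rho>1$ is fixed and $n_1=n_2=n$, its risk for KL and for $\chi^2$ on $\Delta_\rho$ is of order $K/(n\log K)+n^{-1/2}$. This is the minimax rate on $\Delta_\rho$.*

The expression in part 2 is the rate shown to be minimax in [11], [12], under their growth conditions on $\rho$ and the sample sizes.

## VI. Limits of the PML and of the approximate PML

When the samples are large enough, every symbol can be recognized from its counts. The PML then essentially equals the empirical distribution and no longer corrects the bias.

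**Theorem 2.** *Let all sample sizes equal $n=\lfloor K^a\rfloor$. Suppose that $D=2$ and $a>2$, or that $D\ge3$ and $1+2/D<a<2$. Then there is a convex $f\in\mathcal H$, independent of $K$, for which the risk of the PML plug-in is $\Omega(\sqrt{\log K})\,R^*(f)$. If $D=2$ and $a>3$, the $L_1$ distance is such a functional.*

We do not decide whether the PML is optimal for the $L_1$ distance when $2\le a\le3$.

For two samples of size $n$ and known $K$, the APML of [1] replaces the counts in each block $A$ of a partition $\mathcal A$ by their average $\bar X_A$. The partition maximizes

$$\bar V(\mathcal A)=\sum_{A\in\mathcal A}\Big(\log|A|!+|A|\sum_{d=1}^2\bar X_{A,d}\log\frac{\bar X_{A,d}}n\Big).$$

It has an averaging property by construction. The next theorem shows that this alone is not enough.

**Theorem 3.** *There is $c_0>0$ with the following property. If $K\to\infty$ and $n/K\to\infty$, there are pairs $(p,q)$ for which the APML estimate of $\|p-q\|_1$ has error at least $c_0\sqrt{K/n}$ with probability tending to one.*

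## Appendix A. Proof of Lemma 1 (the surrogate)

We use one kernel throughout the appendices. Let $k$ be the $D$-fold product of an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_s(v)=s^{-D}k(v/s)$. Convolution with $k_s$ reproduces every polynomial.

Let $P_{\theta,s}$ be a best uniform approximation to $\varphi$ of degree at most two on the ball of radius $s$ about $\theta$. Let $e(\theta,s)$ be its error. Homogeneity gives $e(h\theta,hs)=h^2e(\theta,s)$. The definition of $\omega$ therefore says that, for every $s>0$,

$$\sup\{e(\theta,s):\|\theta\|_*\le s\sqrt\ell\}=Zs^2.\tag{13}$$

Call $(\theta,s)$ *admissible* if $\|\theta\|_*\le s\sqrt\ell$.

By averaging over sign changes, we may take $P_{0,1}=a_0+\sum_da_d\theta_d^2$. Here $|a_0|\le Z$ because $\varphi(0)=0$. Subtract $\sum_da_d\theta_d^2$ from $\varphi$. Then $|\varphi|\le2Z$ on the unit sphere, which proves the first claim.

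Let $(\theta,s)$ be admissible, and put $P_j=P_{\theta,2^js}$. On the ball of radius $2^js$ about $\theta$ we have $|P_{j+1}-P_j|\le5Z4^js^2$. This difference therefore has Hessian $O(Z)$, and is $O(Z(4^js^2+|v-\theta|^2))$ at every $v$. Summing until the ball contains $v$ gives

$$|\varphi(v)-P_{\theta,s}(v)|\lesssim Zs^2(1+|v-\theta|/s)^3.\tag{14}$$

Since $|\theta|\le K^{B/2}s\sqrt\ell$, we have $2^js\ge|\theta|$ for some $j=O(\ell)$. On that ball $|\varphi|\lesssim Z4^js^2$, so $|\nabla^2P_j|\lesssim Z$. Hence $|\nabla^2P_{\theta,s}|\lesssim Z\ell$.

Now set

$$s(\theta)^2=\frac{1+\|\theta\|_*^2}\ell=\frac1\ell+\sum_dt_d^2\theta_d^2,\qquad g(\theta)=\int\varphi(v)\,k_{s(\theta)}(\theta-v)\,dv.$$

The function $g$ is smooth and even in each coordinate. Since $t_d\le1$, we have $|\nabla^js|\lesssim s^{1-j}$. For $j\le3$, the $j$th derivatives of the kernel in $\theta$ are therefore $O(s^{-D-j}(1+|\theta-v|/s)^{-D-4})$.

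Fix $\theta_0$ and let $P=P_{\theta_0,s(\theta_0)}$. The integral operator reproduces $P$, so (14) gives

$$|\nabla^j(g-P)(\theta_0)|\lesssim Zs(\theta_0)^{2-j}\qquad(0\le j\le3).$$

The three bounds follow from $|\varphi-P|(\theta_0)\le Zs(\theta_0)^2$, $|\nabla^2P|\lesssim Z\ell$ and $s(\theta_0)\ge\ell^{-1/2}$. ∎

## Appendix B. Proof of Lemma 2 (estimating the bias)

*Cosines.* Let

$$c_y(w)=\sum_{j=0}^y\frac{(-4w^2)^j}{(2j)!}\,\frac{y!}{(y-j)!}.$$

If $Y$ is Poisson with mean $\mu$, then $\mathbb E\,c_Y(w)=\cos(2w\sqrt\mu)$. We claim that

$$|c_y(w)|\le2e^{2w^2}.\tag{15}$$

If $w^2>2y$, use $|c_y(w)|\le\cosh(2w\sqrt y)$. Otherwise, note that $c_y$ is a multiple of the Hermite polynomial $H_{2y}$. Thus $v=e^{-w^2/2}c_y$ solves $v''+(4y+1-w^2)v=0$, with $v(0)=1$ and $v'(0)=0$. The quantity $v'^2+(4y+1-w^2)v^2$ has derivative $-2wv^2$. Hence $v^2\le2$ when $w^2\le2y$, which proves (15).

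*Smoothing.* Put $h(\theta)=b(\theta^2)=\Gamma(\theta)-g(\theta)$, where $\Gamma(\theta)=\mathrm P_{\theta^2}G$. By (4) and (8), $|h|\lesssim Z\ell$. For complex $\theta$,

$$|\mathrm P_{\theta^2}(y)|=e^{2|\operatorname{Im}\theta|^2}\,\mathrm P_{(|\theta_d|^2)_d}(y).\tag{16}$$

For real $\theta_0$, the function $\Gamma(\theta)$ differs from $\mathrm P_{\theta^2}r_{\theta_0^2}$ by a quadratic polynomial. By (4), (8) and (16), $\mathrm P_{\theta^2}r_{\theta_0^2}$ is $O(Z\ell)$ on the unit polydisc about $\theta_0$. Cauchy's estimate gives $|\nabla^4\Gamma|\lesssim Z\ell$.

Take $s^2=8D/(\eta\ell)$. By Taylor's theorem,

$$|h-h*k_s|\lesssim s^4Z\ell+s^3Z\sqrt\ell\lesssim_\eta Z/\ell.$$

*Gluing.* Split $Y\sim\mathrm P_{\theta^2}$ by fair binomial thinning into independent $Y',Y''\sim\mathrm P_{\theta^2/2}$. Let $h_{Y'}$ equal $h$ on the set

$$\big\{v:\ \big||v_d|-\sqrt{2Y'_d}\big|\le3\ell\text{ for all }d\big\},$$

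and zero elsewhere. This function is even in each coordinate, and its $L_1$ norm is $O(Z\ell^{D+1})$. Fourier inversion gives

$$(h_{Y'}*k_s)(\theta)=\int_{[-2/s,2/s]^D}A_{Y'}(\xi)\prod_d\cos(\xi_d\theta_d)\,d\xi,\qquad|A_{Y'}|\lesssim Z\ell^{D+1}.$$

Replace each cosine by its unbiased estimate $c_{Y''_d}(\xi_d/\sqrt2)$, and let $\psi(Y)$ be the average of the result over the thinning. By (15),

$$|\psi|\lesssim Z\ell^{D+1}s^{-D}e^{4D/s^2}=Z\ell^{D+1}s^{-D}K^{\eta/2}=o(ZK^\eta).$$

Moreover, $\mathrm P_{\theta^2}\psi=\mathbb E(h_{Y'}*k_s)(\theta)$. Except with negligible probability, $Y'$ is near $\theta^2/2$, and then $h_{Y'}=h$ within distance $\ell$ of $\theta$. The decay of $k$ gives $|\mathrm P_{\theta^2}\psi-(h*k_s)(\theta)|\lesssim Z/\ell$. ∎

## Appendix C. Proof of Lemma 3 (the oracle estimate)

The law of $(X_x)_x$ is $\bigotimes_x\mathrm P_{\lambda_x}$ conditioned on the totals being $n_d$. That event has probability at least $\prod_d(e\sqrt{n_d})^{-1}\ge K^{-BD}$. Events of negligible probability for independent Poisson counts thus remain negligible.

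By (3),

$$U-F(\mathbf p)=\sum_x\beta(\lambda_x)\cdot(X_x-\lambda_x)+\sum_x\big(r_{\lambda_x}(X_x)-b(\lambda_x)\big)+O(\omega).$$

In the second sum, truncate each term to the event that $X_x$ is near $\lambda_x$. By (4), (8) and Hoeffding's inequality, the sum is $O(ZK^{3/4})$ except with negligible probability. It is always at most $ZK^{O(1)}$, so its mean absolute value is $O(\omega)$.

The same argument applies to $\sum_x(\psi(X_x)-\mathrm P_{\lambda_x}\psi)$. With Lemma 2, this reduces the second statement of the lemma to the first.

The first sum is centered. Its variance is $\sum_dV_d$, where $V_d=n_d\operatorname{Var}_{x\sim p^{(d)}}\beta_d(\lambda_x)$. Fix $d$, and regard $\sum_xg(\theta_x)$ as a function of $(\theta_{x,d})_x$ on the sphere of radius $\sqrt{n_d}$. At $\theta_x=\sqrt{\lambda_x}$, its tangential gradient has norm $2\sqrt{V_d}$. Its second derivative along a great circle of unit speed is $O(Z\ell)$, by the bounds on $\nabla^2g$ and $\beta$.

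Move a unit distance along the great circle in the gradient direction. Squaring the new coordinates gives a tuple of distributions that is allowed in the definition of $\Lambda$. By (3),

$$2\sqrt{V_d}\le\Lambda+O(\omega)+O(Z\ell)\lesssim\Lambda+\omega.\qquad∎$$

## Appendix D. Proof of Lemma 4 (properties of the fit)

### A. The observed histogram

At most $DK^{1-\gamma}$ symbols have $X_{x,d}>n_dK^{\gamma-1}$ for some $d$. By (2), the number of cells available to the other symbols is at most

$$\prod_d\Big(1+\kappa^{-1}\sqrt{n_dK^{\gamma-1}}\Big)\le2^DK^{1-c/2+3\gamma D/2}=2^DK^{1-\gamma}.$$

Each occupied cell and its multiplicity can be specified with $O(\ell)$ bits. There are therefore $\exp(O(K^{1-\gamma}\ell))$ possible histograms $m$.

Let $Q(m)$ be the probability under $\bigotimes_x\mathrm P_{\lambda_x}$ that the histogram is $m$ and that the cell of each symbol $x$ is near $\lambda_x$. Let $H$ be a sufficiently large multiple of $K^{1-\gamma}\ell$. A union bound, (8), and the conditioning argument of Appendix C show that the observed $m$ has $Q(m)\ge e^{-H}$, except with negligible probability. Assume this from now on.

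We use the following fact twice. If a law has relative entropy $O(H)$ with respect to a product of $K$ laws, then the $L_1$ distances between corresponding marginals sum to $O(\sqrt{KH})$. This follows from superadditivity of relative entropy, Pinsker's inequality and the Cauchy–Schwarz inequality. Note that $\sqrt{KH}=o(K^{1-\gamma/3})$.

Apply the fact to $\bigotimes_x[\mathrm P_{\lambda_x}]$ conditioned on the event defining $Q(m)$. The conditional marginals sum to $m$. This bounds the second term in (7).

### B. The PML

For arbitrary intensities, let $L(\mu_1,\dots,\mu_K)=\sum_\sigma\prod_x\mathrm P_{\mu_x}(X_{\sigma(x)})$. Write $\mu_{x,d}=s_dp_x^{(d)}$. Then $L$ is proportional to $\prod_de^{-s_d}s_d^{n_d}$ times the objective in (1). Hence $\hat\lambda$ maximizes $L$ without any constraint on the totals.

Draw $\sigma$ with probability proportional to its term in $L(\hat\lambda)$. The law of $X_{\sigma(x)}$ depends on $x$ only through $\hat\lambda_x$; call it $\nu_{\hat\lambda_x}$. Then (5) holds. Multiplying $\hat\lambda_{x,d}$ by $e^{z_d}$ for a single $x$ multiplies $L$ by the left side of (6) divided by the right side. Maximality proves (6).

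Each assignment $(J_x)_x$ of cells to symbols with histogram $m$ arises from exactly $\prod_Jm_J!$ permutations. By (9) and $K\kappa\ell\lesssim H$,

$$L(\hat\lambda)\ge L(\lambda)\ge e^{-O(H)}\,Q(m)\prod_J\frac{m_J!}{|J|^{m_J}}.$$

Apply (9) again, now to $\hat\lambda$. If each $J_x$ is near $\hat\lambda_x$, then

$$\mathbb P_\sigma\big(X_{\sigma(x)}\in J_x\text{ for all }x\big)\le e^{O(H)}\prod_x\mathrm P_{\hat\lambda_x}(J_x).$$

By (8), all the cells are near with probability one minus a negligible amount. Conditioned on this event, the assignment has relative entropy $O(H)$ with respect to $\bigotimes_x[\mathrm P_{\hat\lambda_x}]$. The fact above bounds the first term in (7).

### C. The mixture relaxation

Let $\hat q=\int\mathrm P_\mu\,d\hat M$. The first-order condition for this concave problem [17] is

$$\sum_x\mathrm P_\mu(X_x)/\hat q(X_x)\le1\quad\text{for all }\mu,\qquad\text{with equality }\hat M\text{-a.e.}$$

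Set $\nu_\mu=\sum_x\big(\mathrm P_\mu(X_x)/\hat q(X_x)\big)\delta_{X_x}$. Then (5) holds, and the condition at $(\mu_de^{z_d})_d$ is (6).

The condition at $\mu=X_x$ gives $\hat q(X_x)\ge K^{-BD}$. By (8), the intensities to which an occupied cell is not near contribute negligibly to $\hat q$ there. Thus $\hat q$ satisfies (9) on every occupied cell.

Let $q_J$ be the sum of $\mathrm P_{\lambda_x}(J)$ over those $x$ for which $J$ is near $\lambda_x$. Put $w_J=m_J/q_J$ on occupied cells and $w_J=0$ elsewhere. The inequality of arithmetic and geometric means gives

$$Q(m)\prod_Jw_J^{m_J}\le\prod_x\ \sum_{J\text{ near }\lambda_x}w_J\mathrm P_{\lambda_x}(J)\le1.$$

Hence $\sum_Jm_J\log(m_J/q_J)\le H$. Comparing the objective at $\hat M$ with its value at $\sum_x\delta_{\lambda_x}$, and using (9), gives $\sum_Jm_J\log(m_J/\hat q(J))\lesssim H$. Pinsker's inequality yields $\|m-[\hat q]\|_1\lesssim\sqrt{KH}$.

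Finally, $\nu_\mu(J)=e^{O(\kappa\ell)}\mathrm P_\mu(J)\,m_J/\hat q(J)$ for $J$ near $\mu$. Integrating in $\mu$ and using (8) bounds the first term in (7) by $O(K\kappa\ell+\|m-[\hat q]\|_1)$. ∎

## Appendix E. Proof of the lower bound in Proposition 1

Two tuples in the definition of $\Lambda$ give sample laws with Hellinger affinity at least $1/2$. Le Cam's two-point bound gives $R^*\ge\Lambda/16$. It remains to prove $\omega\lesssim R^*+\Lambda$. We may assume $Z>0$.

*Two priors.* Put $s^2=1/(C_1\ell)$ and $h=\eta s$, where the constant $C_1$ is large and the constant $\eta$ is small. By (13), there is an admissible $(\theta_0,h)$ with $e(\theta_0,h)\ge Zh^2/2$. By duality, there is a signed measure $\zeta$ of norm one on that ball which annihilates quadratics and has $\zeta\varphi\ge Zh^2/2$.

Let $\zeta'=\zeta-\zeta*k_s$. Applying (14) at $(\theta_0,s)$ gives $|\nabla^3(\varphi*k_s)|\lesssim Z/s$ on the ball. Therefore

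$$\zeta'\varphi\ge Zh^2/2-O(Zh^3/s)\ge Zh^2/4.$$

The measure $\zeta'$ annihilates quadratics and has norm at most $C_2=1+\|k\|_1$. Divide its positive and negative parts by $C_2$, and complete them to probability measures $\pi_+$ and $\pi_-$ by adding mass at $\theta_0$. Then $\pi_+-\pi_-=\zeta'/C_2$, and $\int|\theta-\theta_0|^jd\pi_\pm\lesssim_js^j$ for every $j$.

*The priors are indistinguishable.* Let $|\chi|\le1$ and $\Psi(\theta)=\mathrm P_{2\theta^2}\chi$. By (16), $\Psi$ is entire and $|\Psi(\theta)|\le e^{4|\operatorname{Im}\theta|^2}$. We claim that

$$\|\Psi-\Psi*k_s\|_\infty\lesssim e^{-1/(64s^2)}.\tag{17}$$

Since $k$ is a product, it suffices to treat one coordinate. Write $k_{1/2}-k=k^++k^-$, where $k^\pm$ has spectrum in $\pm[1,4]$. Two integrations by parts give $|k^\pm(x\pm iy)|\lesssim e^{-y/2}/(1+x^2)$ for $y\ge0$. Shifting the contour by $y=1/(16s)$ gives

$$|\Psi*k_s^\pm|\lesssim e^{4y^2-y/(2s)}=e^{-1/(64s^2)}.$$

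Summing this over the scales $2^{-j}s$ proves (17).

Since $\zeta'\Psi=\zeta(\Psi-\Psi*k_s)$, the two mixtures $\int\mathrm P_{2\theta^2}\,d\pi_\pm$ are within $O(K^{-B-3})$ in total variation when $C_1\ge64(B+3)$.

*Normalization.* Draw $\theta_1,\dots,\theta_{K-D}$ independently from $\pi_+$ or from $\pi_-$. The sum $S_d=\sum_x\theta_{x,d}^2$ has the same mean $\bar S_d$ in both cases. Both $\theta_{0,d}^2$ and $s^2$ are at most $n_d/(C_1K)$. For large $C_1$, it follows that $\bar S_d\le n_d/4$ and $\operatorname{Var}S_d\lesssim n_d$. The $j$th absolute central moment of $S_d$ is $O_j((n_d/\sqrt K)^j)$, so $S_d\le n_d/2$ except with negligible probability.

Give symbol $x\le K-D$ the intensity $\theta_x^2$. Add $D$ symbols, the $d$th having intensity $n_d-\bar S_d$ in coordinate $d$ and zero elsewhere. Let $\mathbf p$ be obtained by normalizing each coordinate. Put

$$T=\sum_{x\le K-D}\varphi(\theta_x)+\sum_df(\mathbf e_d)(1-S_d/n_d),$$

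where the $\mathbf e_d$ are the coordinate vectors. Then $\mathbb E_+T-\mathbb E_-T\gtrsim KZh^2\gtrsim\omega$.

When all $S_d\le n_d/2$, we have $T=F(\mathbf q)$, where $q^{(d)}$ has masses $\theta_{x,d}^2/n_d$ and $1-S_d/n_d$. The masses of $p^{(d)}$ and $q^{(d)}$ differ by factors $1+O(|S_d-\bar S_d|/n_d)$. Subdividing the great-circle arcs between their square roots gives

$$|F(\mathbf p)-T|\lesssim\Lambda\Big(1+\sum_d|S_d-\bar S_d|/\sqrt{n_d}\Big).$$

In all cases $|T|\lesssim Z\sum_d(n_d+S_d)$. Thus $\mathbb E_\pm|F(\mathbf p)-T|\le O(\Lambda)+o(\omega)$.

*Conclusion.* Observe independent Poisson counts with twice the above intensities. Each total has mean at least $3n_d/2$. Except with negligible probability, we can subsample $n_d$ independent draws from each $p^{(d)}$.

Apply any estimator to these draws, clipped to the range of $F$. The two laws of the data are $O(K^{-B-2})$ apart, and $|F|\lesssim ZK^B$. The two means of the estimator therefore differ by $o(\omega)$. Hence

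$$\omega\lesssim\mathbb E_+T-\mathbb E_-T\le2R^*+O(\Lambda)+o(\omega).\qquad∎$$

## Appendix F. Proof of Corollary 1

Write $\phi(u)=f(u^2)$. For equal sample sizes, put $t=\sqrt{K/(n\ell)}$. We use three observations.

First, suppose that on the annulus $1/2\le|u|\le2$, the function $\phi$ is a $C^{1,1}$ function plus multiples of $u_1^2\log u_1^2$ and $u_2^2\log u_2^2$. Then $\phi$ is within $O(s^2)$ of a quadratic on every disc of radius $s$. For $v^2\log v^2$ this holds because rescaling adds only a quadratic and the third derivative is $O(1/|v|)$. For $\phi$ it follows by homogeneity, since a disc either rescales into the annulus or lies within $O(s)$ of the origin. This applies to $f_1$, $f_2$ and the Jensen–Shannon summand.

Second, if $|\nabla\phi(u)|\lesssim|u|$ almost everywhere, then $\Lambda\lesssim n^{-1/2}$ for equal sample sizes, by the Cauchy–Schwarz inequality. This applies to $f_1$, $f_2$ and the three summands in part 1.

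Third, every fixed nonlinear $f\in\mathcal H$ has $\omega\gtrsim_ft^2$ and $\Lambda\gtrsim_fn^{-1/2}$. For the first bound, take $u=0$ in the definition of $\omega$. For the second, choose two tuples on a fixed alphabet with different values of $F$, and join them in $O(\sqrt n)$ steps.

The functions $|u_1^2-u_2^2|$ and $(|u_1|-|u_2|)^2$ are locally Lipschitz and have a kink along a ray. They therefore have $\omega\asymp t$. Together with the observations, this proves part 1.

For part 2, drop the linear term $p\log\rho$. The first observation gives $\omega\lesssim t_1^2+\rho t_2^2$. The squared gradients of $F$ with respect to $\sqrt p$ and $\sqrt q$ are

$$4\sum_xp_x\Big(1+\log\min\Big\{\frac{p_x}{\rho q_x},1\Big\}\Big)^2\lesssim\log^2(e\rho),\qquad4\sum_x\frac{\min\{p_x,\rho q_x\}^2}{q_x}\le4\rho.$$

Integrating along great circles gives $\Lambda\lesssim\log(e\rho)/\sqrt{n_1}+\sqrt{\rho/n_2}$.

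The upper bounds in part 3 follow from the first two observations. For the lower bounds, take any pair $(p,q')$ and set $q=p/\rho+(1-1/\rho)q'$. Then $(p,q)\in\Delta_\rho$, and $n$ samples from each of $p,q$ can be simulated from $2n$ samples from each of $p,q'$. Either divergence of $(p,q)$ is a functional of $(p,q')$ with a fixed nonlinear summand in $\mathcal H$. Apply Proposition 1 and the third observation. ∎

## Appendix G. Proof of Theorem 2 (sharpness)

Suppose that the vectors $\sqrt{\lambda_x}$ are pairwise at least $5\ell$ apart in the sup norm. Except with negligible probability, the vectors $\sqrt{X_x}$ are then at least $3\ell$ apart.

The proofs of (5) and (6) did not use (2). By (8), each $\nu_{\hat\lambda_x}$ therefore puts all but a negligible mass on one observation. By (5), these observations are distinct. The averaging property shows that the PML equals the empirical tuple, up to relabeling and a negligible error.

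The summands below are Lipschitz. It thus suffices to find a separated $\mathbf p$ at which the empirical plug-in has large bias. In each construction the leftover mass goes to $D$ extra symbols, one for each distribution. These are separated from the others and contribute no bias. Put $\tau=\sqrt{K/n}$.

*The case $D=2$.* Choose $\alpha\in[0,1)$ with $(a-1)(1+\alpha)>2$ and $(a-1)\alpha<1$. This is possible because $a>2$. If $a>3$, take $\alpha=0$.

Let $\pi$ be a probability measure on $[1,2]$ with $\pi([z-r,z+r])\asymp r^\alpha$ for $z\in\operatorname{supp}\pi$ and $0<r\le1$. Take a self-similar Cantor measure if $\alpha>0$, and $\delta_1$ if $\alpha=0$. Put

$$f(p,q)=\int|p-zq|\,d\pi(z).$$

On bounded sets, $f(u^2)$ is $C^{1,\alpha}$ if $\alpha>0$ and Lipschitz if $\alpha=0$. Proposition 1 gives

$$R^*\lesssim(\tau/\sqrt\ell)^{1+\alpha}+\tau/\sqrt K\lesssim\tau^{1+\alpha}/\sqrt\ell,$$

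where the last step uses $(a-1)\alpha<1$.

Choose $K-2$ separated symbols with $q_x\in[1/(8K),1/(4K)]$ and $z_x=p_x/q_x\in\operatorname{supp}\pi$. There are $\Omega((\tau\ell)^{-1})$ available values of $q_x$ and $\Omega((\tau\ell)^{-\alpha})$ available slopes. Their product exceeds $K$ because $(a-1)(1+\alpha)>2$.

Let $\hat p,\hat q$ be the empirical distributions. The bias at symbol $x$ is

$$\int\big(\mathbb E|\hat p_x-z\hat q_x|-|p_x-zq_x|\big)\,d\pi(z).$$

The integrand is nonnegative. Independence of the two samples and the binomial central limit theorem give $\mathbb E|\hat p_x-z\hat q_x|\gtrsim\tau/K$. The integrand is therefore $\Omega(\tau/K)$ when $|z-z_x|$ is at most a small multiple of $\tau$. The total bias is $\Omega(\tau^{1+\alpha})$, as required.

*The case $D\ge3$.* Let $f$ be the Euclidean norm. Then $f(u^2)$ has bounded Hessian, so $R^*\lesssim K/(n\ell)+n^{-1/2}\lesssim K/(n\ell)$, since $a<2$.

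Because $a>1+2/D$, we have $(\tau\ell)^{-D}\gg K$. We can thus choose $K-D$ separated symbols with probability vectors in $[1/(4K),1/(2K)]^D$. For one of them, let $v$ be its empirical vector and let $v^\perp$ be the component orthogonal to $\mathbb Ev$. Then

$$\mathbb E|v|-|\mathbb Ev|\ge\mathbb E\,\frac{|v^\perp|^2}{2|v|}\gtrsim\frac1n.$$

The total bias is $\Omega(K/n)$. ∎

## Appendix H. Proof of Theorem 3 (the APML)

Put $\mu=n/K$ and fix a small $\delta>0$. Let $q$ be uniform. Let $p_x=(1\pm\delta/\sqrt\mu)/K$ with equally many signs of each kind, leaving one symbol unperturbed if $K$ is odd. Then $\|p-q\|_1=(1-o(1))\delta/\sqrt\mu$.

Let $\xi_x=(X_x-(\mu,\mu))/\sqrt\mu$. By the central limit theorem for pairs of symbols, the empirical law of the $\xi_x$ converges weakly in probability to the equal mixture of $N((\delta,0),I)$ and $N((-\delta,0),I)$. Fourth moments are bounded in expectation, so the convergence also holds in the Wasserstein distance $W_2$.

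The mixture has $\chi^2$ divergence $\cosh(\delta^2)-1$ from $N(0,I)$. Talagrand's inequality [19] states that $W_2^2(\cdot,N(0,I))\le2\,\mathrm{KL}(\cdot\,\|\,N(0,I))$. With probability tending to one over the data, we can therefore couple a uniform symbol $x$ with a standard Gaussian vector $W$ so that $\mathbb E|\xi_x-W|^2\lesssim\delta^4$.

For a block $A$ of the APML partition, put $P_A=|A|/K$, $\xi_A=\mathbb E[\xi_x\mid x\in A]$ and $W_A=\mathbb E[W\mid x\in A]$. Then

$$\sum_AP_A|\xi_A-W_A|^2\lesssim\delta^4,\qquad\sum_AP_A|W_A|^2\le2.\tag{18}$$

The partition scores at least as much as the partition with one block. Use $(1+v)\log(1+v)-v\le v^2/2+|v|^3$ for $v\ge-1$, together with $0\le\log j!-j\log j+j\le\log(ej)$. The cubic terms contribute $O(\mu^{-1/2}K^{-1}\sum_x|\xi_x|^3)$, which tends to zero in probability. With (18), we obtain

$$\sum_AP_A\Big(\log\frac1{P_A}-\frac{|W_A|^2}2\Big)\le\frac1K\sum_A\log(e|A|)+O(\delta^2).\tag{19}$$

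Let $w(P)$ be the mean of a standard normal variable conditioned on its upper tail of probability $P$. Then $|W_A|\le w(P_A)$. Put $\Xi(P)=\log(1/P)-w(P)^2/2$.

This is the relative entropy of the truncated normal law with respect to $N(w(P),1)$, so it is positive on $(0,1)$. Gaussian tail estimates give $\Xi(P)\to\infty$ as $P\to0$, and $\Xi(P)\sim1-P$ as $P\to1$. In particular, $\Xi(P)\gtrsim1-P$.

Blocks with $|A|\le\sqrt K$ have $\log(e|A|)/K\le P_A\le P_A\Xi(P_A)/2$. The other blocks contribute $o(1)$ to the right side of (19). Hence

$$1-\max_AP_A\le\sum_AP_A(1-P_A)\lesssim\delta^2.$$

Let $A_0$ be a largest block. Since $\mathbb EW=0$, Hölder's inequality gives

$$\sum_AP_A|W_A|\le2\,\mathbb E\big[|W|\,\mathbf 1\{x\notin A_0\}\big]\lesssim\delta^{3/2}.$$

By (18), the APML estimate of the $L_1$ distance is

$$\frac1{\sqrt\mu}\sum_AP_A|\xi_{A,1}-\xi_{A,2}|\lesssim\frac{\delta^{3/2}}{\sqrt\mu}.$$

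For a sufficiently small absolute constant $\delta$, its error is at least $\delta/(2\sqrt\mu)$. ∎

## References

[1] D. S. Pavlichin, J. Jiao, and T. Weissman, "Approximate profile maximum likelihood," arXiv:1712.07177, 2017.

[2] A. Orlitsky, N. Santhanam, K. Viswanathan, and J. Zhang, "On modeling profiles instead of values," *Proc. UAI*, 2004.

[3] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for optimal distribution property estimation," arXiv:1611.02960, 2016.

[4] J. Acharya, "Profile maximum likelihood is optimal for estimating KL divergence," *Proc. ISIT*, 2018.

[5] M. Charikar, K. Shiragur, and A. Sidford, "Efficient profile maximum likelihood for universal symmetric property estimation," arXiv:1905.08448, 2019.

[6] Y. Hao and A. Orlitsky, "The broad optimality of profile maximum likelihood," arXiv:1906.03794, 2019.

[7] Y. Han and K. Shiragur, "On the competitive analysis and high accuracy optimality of profile maximum likelihood," arXiv:2004.03166, 2020.

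[8] Y. Han, "On the high accuracy limitation of adaptive property estimation," arXiv:2008.11964, 2020.

[9] G. Valiant and P. Valiant, "The power of linear estimators," *Proc. FOCS*, 2011.

[10] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, 2018.

[11] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[12] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," arXiv:1607.02653, 2016.

[13] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[14] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

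[16] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, 1984.

[17] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, 1983.

[18] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355, 2025.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
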